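\documentclass[journal,romanappendices]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{enumerate}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{theorem*}{Theorem}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ul}[1]{\underline{#1}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}\,}
\newcommand{\dd}[2]{d\bigl(#1\,\big|\,#2\bigr)}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Doubly Transitive Cyclic Codes Achieve Capacity under Bit-MAP Decoding on Aperiodic Markov Erasure Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kudekar et al.\ proved that linear codes with doubly transitive permutation groups, growing blocklengths, and a limiting rate in $(0,1)$ achieve capacity on memoryless erasure channels under bitwise maximum a posteriori decoding.
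We remove the assumption that the channel is memoryless, for codes that are cyclic or extended cyclic and are sent in their cyclic order.
The erasure pattern may be any fixed factor of an iid process.
This class contains all irreducible aperiodic finite-state hidden Markov models, such as the Gilbert-Elliott channel.
No interleaver or scrambler is used.
The result covers affine-invariant, Reed-Muller, primitive narrow-sense BCH, and quadratic-residue codes.

It follows from a theorem about all cyclic codes: on such a channel, the equivocation of a cyclic code of length $N$ is within $o(N)$ of its equivocation on the memoryless channel with the same erasure rate, uniformly over the code and the field.
The proof gives no speed of convergence.
Its main tools are Friedgut's junta theorem and a submodular minimization over modules of Laurent polynomials.
\end{abstract}

\section{Introduction}
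\label{section:introduction}

\subsection{Overview}

Kudekar, Kumar, Mondelli, Pfister, \c{S}a\c{s}o\u{g}lu, and Urbanke showed that double transitivity is enough for linear codes to achieve capacity on a \emph{memoryless} erasure channel under bitwise maximum a posteriori (bit-MAP) decoding~\cite{Kudekar-it17}.
Their argument uses the symmetry of the channel as much as that of the code, since each automorphism of the code must also preserve the law of the erasures.
This fails when erasures come in bursts, as in the classical models of Gilbert and Elliott~\cite{Gilbert-bell60,Elliott-bell63}.
One can restore the symmetry with a random interleaver, but the resulting code is no longer deterministic.

This article shows that cyclic codes need no such device.
Call an erasure channel a \emph{factor of iid} if its erasure pattern is a shift-invariant function of an iid sequence.
Every hidden Markov erasure channel with a finite, irreducible, aperiodic state chain is of this kind.

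\begin{theorem*}
Consider linear codes over $\F_q$ that are cyclic or extended cyclic, with blocklengths tending to infinity, rates tending to some $r\in(0,1)$, and doubly transitive permutation groups.
When the codes are sent in cyclic order, their bit erasure probability under bit-MAP decoding tends to $0$ on every factor-of-iid erasure channel with erasure rate less than $1-r$.
\end{theorem*}

The threshold $1-r$ is the capacity limit.
Compared with~\cite{Kudekar-it17}, the hypothesis on the channel is much weaker, and cyclicity is added.
All the families treated there as applications satisfy the added hypothesis: affine-invariant codes, Reed-Muller codes, extended primitive narrow-sense Bose-Chaudhuri-Hocquenghem (BCH) codes, and extended quadratic-residue codes.

We derive the theorem from the memoryless case and from a comparison that holds for \emph{every} cyclic code, good or bad.
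On a fixed factor-of-iid channel, the equivocation per symbol of a long cyclic code is asymptotically the same as on the memoryless channel with the same erasure rate (Theorem~\ref{theorem:comparison}).
This comparison can fail if a cyclic code is sent in a non-cyclic order, and it can fail on periodic channels.

\subsection{Symmetric Codes and Channels with Memory}

The theorem of~\cite{Kudekar-it17} has been extended in several ways for memoryless channels.
Kumar, Calderbank, and Pfister weakened double transitivity to a condition on the orbits of a point stabilizer~\cite{Kumar-itw16}.
Reed-Muller codes were shown to achieve capacity on binary memoryless symmetric channels by Reeves and Pfister for the bit error~\cite{Reeves-it24}, and by Abbe and Sandon for the block error~\cite{Abbe-focs23}.
Hassani, Kudekar, Mondelli, and Urbanke proved that their gap to capacity on the erasure channel is $N^{-1/2+o(1)}$~\cite{Hassani-arxiv26}.

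For channels with memory, polar codes were analyzed by \c{S}a\c{s}o\u{g}lu and Tal~\cite{Sasoglu-it19}.
The closest work to ours is by Pfister, Kashyap, Chamberland, and Reeves~\cite{Pfister-arxiv26}, who showed that randomly scrambled Reed-Muller codes achieve the symmetric capacity of indecomposable finite-state channels.
Their channels may make errors, while ours only erase.
On the other hand, their proof uses the recursive structure of Reed-Muller codes, which a general doubly transitive code does not have.
We know of no earlier proof that BCH or quadratic-residue codes of constant rate achieve capacity on the Gilbert-Elliott erasure channel without interleaving.

It is classical that an $(N,K)$ cyclic code corrects any single burst of $N-K$ erasures.
A typical output of the channels considered here contains a number of bursts proportional to $N$, so that fact does not apply.

\subsection{Outline of the Proof}

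We interpolate between the given channel and the memoryless one.
The derivative of the equivocation per symbol along the path is proportional to the covariance of two events: that bit $0$ is received, and that it can be recovered from the other bits.
The second event is the one measured by the extrinsic information transfer function in~\cite{Kudekar-it17}.
It suffices to show that this event essentially ignores the neighbors of bit $0$.

At most points of the interpolation, Friedgut's junta theorem~\cite{Friedgut-comb98} implies that what the receiver knows about a few bits depends on the channel at only a few positions.
Since $\Z_N$ is abelian, these positions fit into a box with a small boundary.
Freezing the channel outside the box gives a \emph{deterministic} space of parity checks that nearly accounts for the receiver's knowledge inside it.
The code and the channel are both shift invariant, so this space can be replaced by an ideal in a group algebra.
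Up to a negligible dimension, such an ideal can only relate positions in the same coset of a small subgroup of $\Z_N$.
These positions are far apart in time, so their erasures are independent.

An interpolation between dependent and independent erasures also appears, for pairs of bits, in~\cite{Hassani-arxiv26}.
The passage to an invariant space is the uniqueness argument of Harder and Narasimhan~\cite{Harder-ma75}.
The conflict between shift invariance and local constraints of fractional density is reminiscent of~\cite{Aizenman-jsp01}.

Section~\ref{section:preliminaries} fixes the setting.
Section~\ref{section:local} describes the local structure of the decoder, and Section~\ref{section:main} proves the main results.
Sections~\ref{section:applications} and~\ref{section:discussion} give applications, counterexamples, and open problems.

\section{Preliminaries}
\label{section:preliminaries}

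Throughout, $\mc{C}$ is a linear code of length $N$ and dimension $K$ over a finite field $\F$.
We say ``bit'' for a code symbol over any field.
Positions are indexed by $\Z_N=\{0,\dots,N-1\}$ and are sent in this order.
The following conventions are used.
\begin{itemize}
\item The unit vectors are $e_i$, and $\F^S$ is the span of $\{e_i \mid i\in S\}$.
\item An \emph{$\eta$-random set} contains each position independently with probability $\eta$. It is independent of all other randomness.
\item $[-b,b]$ is the set of integers of absolute value at most $b$.
\item For subspaces $U$ and $V$, we write
\begin{align*}
\dd{U}{V} &\triangleq \dim(U+V)-\dim V \\
&= \dim U-\dim (U\cap V).
\end{align*}
\end{itemize}
The function $d$ increases with $U$ and decreases with $V$.
It is submodular in $U$ with respect to sums and intersections, and
\begin{align*}
\dd{U}{V} &\le \dd{U}{U'}+\dd{U'}{V},\\
\dd{U+U'}{V+V'} &\le \dd{U}{V}+\dd{U'}{V'}.
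\end{align*}

\subsection{Erasure Channels with Memory}

An erasure channel is given by a stationary $\{0,1\}$-valued process $(Z_i)_{i\in\Z}$ that is independent of the input.
Bit $i$ is received if $Z_i=1$ and is erased otherwise.
The \emph{erasure rate} is $p=\Pr(Z_0=0)$.

\begin{definition}
The channel is a \emph{factor of iid} if $Z_i=\varphi((\xi_{i+j})_{j\in\Z})$ for an iid sequence $(\xi_j)$ and a measurable function $\varphi$.
It is a \emph{block factor} if, in addition, $\xi_0$ takes finitely many values and $Z_i=\varphi(\xi_{i-b},\dots,\xi_{i+b})$ for some $b$.
\end{definition}

A stationary, irreducible, aperiodic finite Markov chain is a factor of iid~\cite{Friedman-am70}.
Hence so is any channel whose erasure probability is a function of the state of such a chain.
Another example is a channel that erases whenever a stationary Gaussian fading process with a spectral density has small magnitude, because such a process is a moving average of iid variables.

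\subsection{Bit Erasure Probability and Equivocation}

Let $\ul{X}$ be a uniform codeword, let $\ul{Y}$ be the channel output, and let $A$ be the set of received positions.
The linear functionals of $\ul{X}$ that the receiver can evaluate form the space
\begin{align*}
V(A)\triangleq \mc{C}^{\perp}+\F^A .
\end{align*}
The bit-MAP decoder therefore recovers exactly the positions in
\begin{align*}
\cl(A)\triangleq\{i \mid e_i\in V(A)\},
\end{align*}
and the bit erasure probability is $P_b=1-\E|\cl(A)|/N$.

The codewords that vanish on $A$ form a space of dimension $\kappa(A)\triangleq N-\dim V(A)$.
With logarithms to base $|\F|$, the \emph{equivocation} is $H(\ul{X}|\ul{Y})=\E\kappa(A)$.
It satisfies
\begin{align}
\label{equation:basic}
K-(1-p)N\le H(\ul{X}|\ul{Y})\le NP_b .
\end{align}
Let $f_i(A)$ be the indicator of the event $i\in\cl(A\setminus\{i\})$.
Then
\begin{align}
\label{equation:increment}
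\kappa(A\setminus\{i\})-\kappa(A\cup\{i\})=1-f_i(A).
\end{align}
In particular, changing one position changes $\kappa$ by at most $1$.

The next lemma turns a bound on a dimension into a bound on a number of positions.
It is a standard sampling lemma for matroids; see~\cite{Karger-mp98}.

\begin{lemma}
\label{lemma:sampling}
Let $V$ be a subspace, $S$ a set of positions, and $B$ an $\eta$-random set.
Then
\begin{align*}
\E\bigl|\{i\in S \mid e_i\notin V+\F^B\}\bigr|\le \dd{\F^S}{V}/\eta .
\end{align*}
\end{lemma}
\begin{IEEEproof}
The vectors $e_i$ with $i\in S\cap B$ and $e_i\notin V+\F^{B\setminus\{i\}}$ are linearly independent modulo $V$.
So there are at most $d(\F^S|V)$ of them.
Their expected number is $\eta\sum_{i\in S}\Pr(e_i\notin V+\F^{B\setminus\{i\}})$, which is at least $\eta$ times the left side.
\end{IEEEproof}

\subsection{Capacity-Achieving Codes}

A code is \emph{cyclic} if it is invariant under the shift $i\mapsto i+1$ of $\Z_N$.
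We call it \emph{extended cyclic} if deleting its last position leaves a cyclic code.
Both notions refer to the order of transmission.
Deleting a position changes each value $\kappa(A)$ by at most $1$.

\begin{definition}
Let $\{\mc{C}_n\}$ have blocklengths $N_n\to\infty$ and rates $r_n\to r\in(0,1)$.
The sequence \emph{achieves capacity} on a class of erasure channels if $P_b^{(n)}\to0$ on each channel in the class with erasure rate $p<1-r$.
\end{definition}

By~\eqref{equation:basic}, $P_b^{(n)}$ cannot tend to $0$ when $p>1-r$.
We use the following result.

\begin{theorem}[Kudekar et al.~\cite{Kudekar-it17}]
\label{theorem:memoryless}
Linear codes over $\F_q$ with $N_n\to\infty$, $r_n\to r\in(0,1)$, and doubly transitive permutation groups achieve capacity on memoryless erasure channels.
\end{theorem}

On the class of factor-of-iid channels, it is enough to control the equivocation.

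\begin{proposition}
\label{proposition:equivalence}
Let $\{\mc{C}_n\}$ be linear codes with $N_n\to\infty$, and let $p^*\in(0,1)$.
The following statements are equivalent.
\begin{enumerate}[S1:]
\item $P_b^{(n)}\to0$ on every factor-of-iid channel with $p<p^*$.
\item $H(\ul{X}|\ul{Y})/N_n\to0$ on every such channel.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{appendix:equivalence}.
\end{IEEEproof}

\section{Local Structure of the Decoder}
\label{section:local}

We begin with two tools.
For a function of independent variables $\omega_j$, the \emph{influence} of $j$ is the probability that resampling $\omega_j$ changes the value.
The \emph{total influence} is the sum of the influences.
The first tool is Friedgut's theorem, stated for functions with an arbitrary range.

\begin{lemma}
\label{lemma:junta}
For all $\lambda,L,\epsilon>0$ there is an $M$ with the following property.
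Let $W$ be a function of finitely many iid variables, each value of which has probability at least $\lambda$, and let $W$ have total influence at most $L$.
Then there is a set $J$ of at most $M$ variables such that resampling any set of variables disjoint from $J$ changes $W$ with probability at most $\epsilon$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{appendix:junta}.
\end{IEEEproof}

The second tool is algebraic.
For an abelian group $\Gamma$, let $\F[\Gamma]$ be the group algebra, viewed as the space of finitely supported vectors indexed by $\Gamma$.
Suppose that $\Theta$ is a finite subgroup, $I$ is an ideal of $\F[\Theta]$, and $S$ is a union of cosets of $\Theta$.
Then $I(S)\subseteq\F^S$ denotes the direct sum of the translates of $I$ to the cosets in $S$.

Now let $\Gamma_0=\Z^m\times\Theta$ with $m\geq1$, and fix an integer $\ell\ge1$.
Put
\begin{align*}
\Phi_k\triangleq\{0,\dots,k\ell-1\}^m\times\Theta .
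\end{align*}
For a subspace $U$ of $\F[\Gamma_0]$, let $U^{[k]}$ be the sum of the $k^m$ translates of $U$ by $\ell u$, for $u\in\{0,\dots,k-1\}^m$.

\begin{lemma}
\label{lemma:ideal}
Let $\F$ be any field and let $\Theta$ be finite and cyclic.
Let $\mc{H}$ be a translation-invariant submodular function on the finite-dimensional subspaces of $\F[\Gamma_0]$ such that
\begin{align}
\label{equation:lipschitz}
\mc{H}(0)=0,\qquad \mc{H}(U)\le\mc{H}(U')+\dd{U}{U'}.
\end{align}
Suppose that $\beta>0$ and that $D\subseteq\F^{\Phi_1}$ is a subspace with $\mc{H}(D)\le\beta^2|\Phi_1|$.
Then $\F[\Theta]$ has an ideal $I$ such that, for all large $k$,
\begin{align*}
\mc{H}(I(\Phi_k))&\le2\beta|\Phi_k|, & \dd{D^{[k]}}{I(\Phi_k)}&\le2\beta|\Phi_k| .
\end{align*}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{appendix:ideal}.
\end{IEEEproof}

We apply these tools to the following erasure patterns.
Fix a block factor and wrap it around the circle.
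That is, take iid variables $(\xi_i)_{i\in\Z_N}$ and set $Z_i=\varphi(\xi_{i-b},\dots,\xi_{i+b})$, with indices modulo $N$.
Let $(\tau_i)_{i\in\Z_N}$ be further iid variables with values in $\{0,1,\mathrm{c}\}$, where $\mathrm{c}$ stands for ``copy''.
The set of received positions is
\begin{align}
\label{equation:pattern}
A\triangleq\{i \mid \tau_i=1\}\cup\{i \mid \tau_i=\mathrm{c},\ Z_i=1\}.
\end{align}
It is a function of the iid pairs $\omega_i=(\xi_i,\tau_i)$, and its law is shift invariant.

Suppose that each value of $\tau_0$ has probability at least $\lambda$.
The variables $(\tau_i)_{i\in S}$ are independent of $A\setminus S$ and can force any pattern on $S$.
Thus, for fixed sets $S'\subseteq S$ and any function $F\ge0$,
\begin{align}
\label{equation:energy}
\E F\bigl((A\setminus S)\cup S'\bigr)\le\lambda^{-|S|}\,\E F(A).
\end{align}

The main technical result says that $f_0$ is close to a function of positions that are far from $0$.

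\begin{theorem}
\label{theorem:local}
Fix a block factor, numbers $\lambda,\epsilon,\eta\in(0,1)$, and $L<\infty$.
There is an $N_0$ such that the following holds.
Let $\mc{C}$ be a cyclic code of length $N\ge N_0$ over any finite field.
Let $A$ be given by~\eqref{equation:pattern}, where each value of $\tau_0$ has probability at least $\lambda$, and assume that
\begin{align}
\label{equation:bounded}
\E\bigl|\cl(A\cup\{0\})\setminus\cl(A)\bigr|\le L .
\end{align}
Let $B$ and $B'$ be $\eta$-random sets.
Then there are a subgroup $\Theta$ of $\Z_N$ with $N/|\Theta|>2b$ and a $\{0,1\}$-valued function $\psi$ of $(A\cup B)\cap(\Theta\setminus\{0\})$ such that
\begin{align*}
\Pr\bigl(f_0(A)>\psi\bigr)&\le\epsilon, & \Pr\bigl(\psi>f_0(A\cup B\cup B')\bigr)&\le\epsilon .
\end{align*}
\end{theorem}
\begin{IEEEproof}
Choose $\beta\in(0,1)$ with $3\beta\le\epsilon\lambda\eta(1-\eta)^2$, and put $\gamma=\beta^2/8$.
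Write $V=V(A)$.

\emph{Step 1: Passing to a limit.}
Suppose that the theorem fails.
Then there is a sequence of counterexamples, indexed by $\nu$, with lengths $N_\nu\to\infty$ and fields $\F_\nu$.
Fix a nonprincipal ultrafilter.
Below, ``$\lim$'' and ``almost all $\nu$'' refer to it.
Let $\Gamma$ be the ultraproduct of the groups $\Z_{N_\nu}$, and let $\F$ be the ultraproduct of the fields $\F_\nu$.

A finite subset $\Phi$ of $\Gamma$ corresponds to a sequence of subsets of $\Z_{N_\nu}$ of bounded size.
A subspace of $\F^{\Phi}$ corresponds to a sequence of subspaces supported on those subsets.
Any finite list of statements about equalities, sums, translates, and dimensions of such objects holds in the limit if and only if it holds for almost all $\nu$.
We use the same symbol for an object and its representatives.
All expectations are taken at a finite level $\nu$.

For a finite-dimensional subspace $U$ of $\F[\Gamma]$, define
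\begin{align*}
\mc{H}(U)\triangleq\lim\E\dd{U}{V}.
\end{align*}
This function is submodular and satisfies~\eqref{equation:lipschitz}.
It is translation invariant, because the codes and the laws of $A$ are.
Let $h^*$ be the infimum of $\mc{H}(\F^Q)/|Q|$ over the nonempty finite sets $Q\subset\Gamma$, and fix $Q$ with
\begin{align}
\label{equation:Q}
\mc{H}(\F^Q)\le(h^*+\gamma)|Q| .
\end{align}

\emph{Step 2: The space $V\cap\F^Q$ depends on few variables.}
Write $W(A)=V(A)\cap\F^Q$, which increases with $A$.
Resampling $\omega_j$ changes $A$ only within $S=j+[-b,b]$.
It can therefore change $W$ only if $W(A\setminus S)\ne W(A\cup S)$.
Add the elements of $S$ one at a time and apply~\eqref{equation:energy}.
This bounds the influence of $j$ by
\begin{align*}
\lambda^{-(2b+1)}\sum_{i\in S}\Pr\bigl(W(A\cup\{i\})\ne W(A)\bigr).
\end{align*}
If $W(A\cup\{i\})\neq W(A)$, then $e_i\notin V$ and $e_i\in V+\F^Q$.
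In other words, $i\in\cl(A\cup Q)\setminus\cl(A)$.
Add the elements of $Q$ one at a time as well.
By~\eqref{equation:energy}, \eqref{equation:bounded}, and shift invariance,
\begin{align*}
\E\bigl|\cl(A\cup Q)\setminus\cl(A)\bigr|\le|Q|\lambda^{-|Q|}L .
\end{align*}
So the total influence of $W$ is bounded uniformly in $\nu$.
Lemma~\ref{lemma:junta} gives a finite set $J\subset\Gamma$ such that resampling variables outside $J$ changes $V\cap\F^Q$ with probability at most $\gamma/|Q|$.
Enlarge $J$ so that it contains $Q$, $[-b,b]$, and $1$.

The subgroup $\Gamma_0$ generated by $J$ is finitely generated, abelian, and infinite.
Hence $\Gamma_0=\Z^m\times\Theta$, with $m\ge1$ and $\Theta$ finite.
For almost all $\nu$, the representatives of $\Theta$ form a subgroup of $\Z_{N_\nu}$ with $N_\nu/|\Theta|>2b$.
In particular, $\Theta$ is cyclic.

\emph{Step 3: A box that hardly depends on its exterior.}
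Let $\Phi=\Phi_1=\{0,\dots,\ell-1\}^m\times\Theta$, and put
\begin{align*}
\Phi^\circ&\triangleq\{j \mid j+[-b,b]\subseteq\Phi\}, & T&\triangleq\{t \mid t+J\subseteq\Phi^\circ\}.
\end{align*}
Then $T\subseteq\Phi^\circ\subseteq\Phi$.
Take $\ell$ so large that $|Q|\,|\Phi\setminus T|\le\gamma|\Phi|$.
Let $\omega'$ be obtained from $\omega$ by resampling all the variables outside $\Phi^\circ$.
Let $A'$ be the resulting pattern, and put $V'=V(A')$.
We claim that
\begin{align}
\label{equation:stable}
\lim\E\dd{V\cap\F^\Phi}{V'}\le3\gamma|\Phi| .
\end{align}

To see this, consider the subspace
\begin{align*}
V_0\triangleq\sum_{t\in T}\bigl(V\cap\F^{t+Q}\bigr)
\end{align*}
of $V\cap\F^\Phi$.
Each summand has dimension at most $|Q|$, and by Step 2 it lies in $V'$ except with probability $\gamma/|Q|$.
Thus $\E d(V_0|V')\le\gamma|\Phi|$.

Each point of $\Phi$ lies in at most $|Q|$ of the sets $t+Q$ with $t\in T$.
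Counting incidences shows that at most $|Q|\,|\Phi\setminus T|\le\gamma|\Phi|$ points lie in fewer.
On the other points, apply Shearer's inequality~\cite{Chung-jcta86} to the rank function $S\mapsto d(\F^S|V_0)$.
It states that, if every point of a set is covered at least $|Q|$ times, then the ranks of the covering sets sum to at least $|Q|$ times the rank of that set.
Since $V_0\cap\F^{t+Q}=V\cap\F^{t+Q}$ for $t\in T$, we get
\begin{align*}
\dd{\F^\Phi}{V_0}\le\gamma|\Phi|+\frac1{|Q|}\sum_{t\in T}\dd{\F^{t+Q}}{V}.
\end{align*}
By~\eqref{equation:Q}, it follows that $\lim\E d(\F^\Phi|V_0)\le(h^*+2\gamma)|\Phi|$.
The definition of $h^*$ gives $\lim\E d(\F^\Phi|V)\ge h^*|\Phi|$.
Also,
\begin{align*}
\dd{V\cap\F^\Phi}{V_0}=\dd{\F^\Phi}{V_0}-\dd{\F^\Phi}{V}.
\end{align*}
So the limiting expectation of the left side is at most $2\gamma|\Phi|$.
The triangle inequality for $d$ now proves~\eqref{equation:stable}.

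\emph{Step 4: A deterministic space of checks.}
Let
\begin{align*}
D'\triangleq V(A'\setminus\Phi)\cap\F^\Phi .
\end{align*}
The set $A'\setminus\Phi$ depends only on the variables of $\omega'$ outside $\Phi^\circ$.
Hence $D'$ is independent of $\omega$.
Moreover, $V'\cap\F^\Phi=D'+\F^{A'\cap\Phi}$, and $A$ and $A'$ agree on $T$.
Therefore
\begin{align*}
\dd{D'}{V}&\le\dd{V'\cap\F^\Phi}{V},\\
\dd{V\cap\F^\Phi}{D'+\F^{A}}&\le\dd{V\cap\F^\Phi}{V'}+\gamma|\Phi| .
\end{align*}
The pair $(\omega,\omega')$ is exchangeable.
By~\eqref{equation:stable}, the sum of the two left sides has limiting expectation at most $7\gamma|\Phi|$.
By independence, for almost all $\nu$ we can fix a value $D$ of $D'$ such that
\begin{align}
\label{equation:D}
\E\dd{D}{V}+\E\dd{V\cap\F^\Phi}{D+\F^A}\le\beta^2|\Phi| .
\end{align}

\emph{Step 5: Replacing the checks by an ideal.}
By~\eqref{equation:D}, $\mc{H}(D)\le\beta^2|\Phi|$.
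Take $I$ and a large $k$ from Lemma~\ref{lemma:ideal}, and put $\Psi=\Phi_k$.
For almost all $\nu$,
\begin{align}
\label{equation:I}
\E\dd{I(\Psi)}{V}&\le3\beta|\Psi|, & \dd{D^{[k]}}{I(\Psi)}&\le2\beta|\Psi| .
\end{align}
From now on we work at a single level $\nu$ at which all the statements above hold.
Define
\begin{align*}
\cl_I(S)\triangleq\{i \mid e_i\in I(\Z_N)+\F^S\}.
\end{align*}
This operator commutes with shifts.
The space $I(\Z_N)+\F^S$ is a direct sum over the cosets of $\Theta$, so whether $i\in\cl_I(S)$ depends only on $S\cap(i+\Theta)$.

Let $S_1=\cl(A)\cap\Psi$.
The box $\Psi$ is tiled by the translates $\ell u+\Phi$, so $\F^{S_1}$ lies in the sum of the spaces $V\cap\F^{\ell u+\Phi}$.
Summing the translates of~\eqref{equation:D} gives $\E d(\F^{S_1}|D^{[k]}+\F^A)\le\beta^2|\Psi|$.
With~\eqref{equation:I}, this yields
\begin{align*}
\E\dd{\F^{S_1}}{I(\Z_N)+\F^A}\le3\beta|\Psi| .
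\end{align*}
Apply Lemma~\ref{lemma:sampling} conditionally on $A$.
By shift invariance,
\begin{align}
\label{equation:lower}
\Pr\bigl(0\in\cl(A)\setminus\cl_I(A\cup B)\bigr)\le3\beta/\eta .
\end{align}

Next let $S_2=\cl_I(A\cup B)\cap\Psi$.
Since $\Psi$ is a union of cosets, $\F^{S_2}\subseteq I(\Psi)+\F^{A\cup B}$.
Hence
\begin{align*}
\dd{\F^{S_2}}{V(A\cup B)}\le\dd{I(\Psi)}{V}.
\end{align*}
By~\eqref{equation:I} and Lemma~\ref{lemma:sampling}, now applied with $B'$,
\begin{align}
\label{equation:upper}
\Pr\bigl(0\in\cl_I(A\cup B)\setminus\cl(A\cup B\cup B')\bigr)\le3\beta/\eta .
\end{align}

Let $\psi$ be the indicator of $0\in\cl_I((A\cup B)\setminus\{0\})$.
The two events in the theorem are independent of the event $\{\tau_0=0,\ 0\notin B\cup B'\}$, whose probability is at least $\lambda(1-\eta)^2$.
On that event, they coincide with the events in~\eqref{equation:lower} and~\eqref{equation:upper}.
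So each has probability at most $3\beta/(\lambda\eta(1-\eta)^2)\le\epsilon$.
Thus level $\nu$ is not a counterexample, which is a contradiction.
\end{IEEEproof}

\section{Main Results}
\label{section:main}

We can now compare a channel with its memoryless counterpart.

\begin{theorem}
\label{theorem:comparison}
Fix a factor-of-iid erasure channel with erasure rate $p$ and output $\ul{Y}$.
Let $\ul{Y}^\circ$ be the output of the memoryless erasure channel with erasure rate $p$.
Then
\begin{align*}
\lim_{N\to\infty}\ \sup_{\mc{C}}\ \frac1N\bigl|H(\ul{X}|\ul{Y})-H(\ul{X}|\ul{Y}^\circ)\bigr|=0,
\end{align*}
where the supremum is over all cyclic codes of length $N$ over all finite fields.
\end{theorem}
\begin{IEEEproof}
Any event in a product space can be approximated by events that depend on finitely many coordinates, each through a finite partition.
So, for every $\delta>0$, there is a block factor $\tilde Z$ with $\Pr(Z_i\ne\tilde Z_i)\le\delta$ for all $i$.
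By~\eqref{equation:increment}, replacing $Z$ by $\tilde Z$ changes each of the two equivocations by at most $\delta N$.
Wrapping $\tilde Z$ around the circle affects at most $2b$ positions.
It therefore suffices to treat a wrapped block factor.
We may assume that $0<p<1$.

For $s,t\in[0,1]$, let $A_{s,t}$ be the pattern~\eqref{equation:pattern} with
\begin{align*}
\Pr(\tau_0=\mathrm{c})&=(1-t)s,\\
\Pr(\tau_0=0)&=(1-t)(1-s)p .
\end{align*}
Then $A_{1,0}$ is the given channel and $A_{0,0}$ is the memoryless one.
Also, $A_{s,t}$ is distributed as the union of $A_{s,0}$ and a $t$-random set.
Define
\begin{align*}
\bar\kappa(s,t)&\triangleq\E\kappa(A_{s,t})/N, & g(s,t)&\triangleq\E f_0(A_{s,t}).
\end{align*}
The function $\bar\kappa$ is $1$-Lipschitz in each variable, and $g$ is nondecreasing in $t$.

Differentiate the law of each $\tau_i$ in turn, and use~\eqref{equation:increment} and shift invariance.
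Since $\E Z_0=1-p$, this gives
\begin{align}
\label{equation:derivative}
\frac{\partial\bar\kappa}{\partial s}=(1-t)\Cov\bigl(Z_0,f_0(A_{s,t})\bigr).
\end{align}
Let $L(s,t)$ be the left side of~\eqref{equation:bounded} for $A=A_{s,t}$.
Differentiating the law of the $t$-random set in the same way gives
\begin{align*}
(1-t)&\frac{\partial}{\partial t}\Pr\bigl(0\in\cl(A)\bigr)\\
&=\sum_{j}\Pr\bigl(0\in\cl(A\cup\{j\})\setminus\cl(A)\bigr)=L(s,t).
\end{align*}
Hence $\int_0^1L(s,t)\,dt\le1$ for each $s$.

Fix $\delta\in(0,1/4)$, and restrict attention to $s\in[\delta,1-\delta]$ and $t\in[\delta,2\delta]$.
In this range, each value of $\tau_0$ has probability at least some $\lambda=\lambda(\delta,p)>0$.
Let $N\ge N_0$, where $N_0$ comes from Theorem~\ref{theorem:local} with
\begin{align*}
L&=\delta^{-2}, & \epsilon&=\delta, & \eta&=\delta^2 .
\end{align*}
Suppose that $L(s,t)\le L$, and let $\Theta$ and $\psi$ be given by that theorem.
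The nonzero elements of $\Theta$ are at cyclic distance more than $2b$ from $0$, so $\psi$ is independent of $Z_0$.
Moreover, $A_{s,t}\cup B\cup B'$ is distributed as $A_{s,t'}$ for some $t'\le t+2\eta$.
By~\eqref{equation:derivative},
\begin{align*}
\Bigl|\frac{\partial\bar\kappa}{\partial s}\Bigr|&\le\E|f_0(A_{s,t})-\psi|\\
&\le2\epsilon+g(s,t+2\eta)-g(s,t).
\end{align*}
For each $s$, the values of $t$ with $L(s,t)>L$ have measure at most $1/L$.
Therefore
\begin{align*}
\int_\delta^{2\delta}\Bigl|\frac{\partial\bar\kappa}{\partial s}\Bigr|\,dt\le\frac1L+2\epsilon\delta+2\eta=5\delta^2 .
\end{align*}
Integrating over $s$, we find a $t\in[\delta,2\delta]$ with $|\bar\kappa(1-\delta,t)-\bar\kappa(\delta,t)|\le5\delta$.
The Lipschitz bounds then give $|\bar\kappa(1,0)-\bar\kappa(0,0)|\le11\delta$.
Since $N_0$ depends on neither the code nor the field, the theorem follows.
\end{IEEEproof}

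\begin{theorem}
\label{theorem:transfer}
Let $\{\mc{C}_n\}$ be cyclic or extended cyclic codes with $N_n\to\infty$ and $r_n\to r\in(0,1)$.
If the sequence achieves capacity on memoryless erasure channels under bit-MAP decoding, then it does so on all factor-of-iid erasure channels.
\end{theorem}
\begin{IEEEproof}
Fix a factor-of-iid channel with $p<1-r$.
By hypothesis and~\eqref{equation:basic}, $H(\ul{X}|\ul{Y}^\circ)=o(N_n)$.
Apply Theorem~\ref{theorem:comparison}, after deleting the last position in the extended case.
This gives $H(\ul{X}|\ul{Y})=o(N_n)$.
Now use Proposition~\ref{proposition:equivalence} with $p^*=1-r$.
\end{IEEEproof}

\begin{theorem}
\label{theorem:main}
Let $\{\mc{C}_n\}$ be cyclic or extended cyclic codes over $\F_q$ with $N_n\to\infty$, $r_n\to r\in(0,1)$, and doubly transitive permutation groups.
Then $\{\mc{C}_n\}$ achieves capacity on all factor-of-iid erasure channels under bit-MAP decoding.
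Moreover, on any such channel with erasure rate $p\in[0,1]$,
\begin{align*}
\frac{H(\ul{X}|\ul{Y})}{N_n}\to\max\{0,\,r-(1-p)\}.
\end{align*}
\end{theorem}
\begin{IEEEproof}
The first claim follows from Theorems~\ref{theorem:memoryless} and~\ref{theorem:transfer}.
For the second, note that $H(\ul{X}|\ul{Y}^\circ)/N_n$ is $1$-Lipschitz in $p$ and tends to $0$ for $p<1-r$.
Together with the lower bound in~\eqref{equation:basic}, this gives the stated limit for the memoryless channel.
Theorem~\ref{theorem:comparison} carries it over to $\ul{Y}$.
\end{IEEEproof}

\section{Applications}
\label{section:applications}

In this section, the field $\F_q$ is fixed, blocklengths tend to infinity, and rates converge to some $r\in(0,1)$.

\subsection{Affine-Invariant, Reed-Muller, and BCH Codes}

An affine-invariant code has its positions indexed by a finite field $\F_N$ and is invariant under all maps $x\mapsto ax+c$ with $a\ne0$.
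These maps form a doubly transitive group.
Let $\alpha$ be a primitive element, and send the positions in the order
\begin{align*}
1,\ \alpha,\ \alpha^2,\ \dots,\ \alpha^{N-2},\ 0 .
\end{align*}
Invariance under $x\mapsto\alpha x$ makes the code extended cyclic, so Theorem~\ref{theorem:main} applies.
Reed-Muller codes, generalized Reed-Muller codes, and extended primitive narrow-sense BCH codes are affine invariant~\cite{Delsarte-ic70,Huffman-2003}.

Deleting the last position changes the equivocation by at most $1$.
By Proposition~\ref{proposition:equivalence}, the conclusion therefore also holds for punctured Reed-Muller codes and for primitive narrow-sense BCH codes in their usual cyclic order.

\subsection{Quadratic-Residue Codes}

A binary quadratic-residue code is cyclic of prime length $N$.
Its extension has rate $1/2$ and is invariant under the doubly transitive group $\mathrm{PSL}(2,\F_N)$~\cite{Huffman-2003}.
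As above, both the extended and the unextended codes have $P_b\to0$ on every factor-of-iid erasure channel with $p<1/2$.

\subsection{Cyclic Codes of Prime Length}

Theorem~\ref{theorem:transfer} does not need double transitivity.
By~\cite{Kumar-itw16}, transitive codes achieve capacity on memoryless erasure channels whenever the smallest orbit of a point stabilizer, on the remaining positions, has size tending to infinity.
A cyclic code over $\F_q$ of prime length $N>q$ is invariant under $i\mapsto qi$, and the nonzero orbits of this map have size at least $\log_qN$.
Hence every sequence of cyclic codes of prime length as above achieves capacity on all factor-of-iid erasure channels under bit-MAP decoding.

\section{Discussion}
\label{section:discussion}

\subsection{The Order of Transmission}

Theorems~\ref{theorem:comparison} and~\ref{theorem:transfer} can fail if a cyclic code is sent in another order.
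Let $q$ be a growing power of $2$, and let $n=q-1$.
Take cyclic Reed-Solomon codes $\mc{C}_2\subset\mc{C}_1$ of length $n$ over $\F_q$, with rates tending to $1/4$ and $3/4$ respectively.
Consider
\begin{align*}
\mc{C}=\{(\ul{u},\ul{u}+\ul{v}) \mid \ul{u}\in\mc{C}_1,\ \ul{v}\in\mc{C}_2\}.
\end{align*}
This code is invariant under shifting both halves and under exchanging them.
Since $n$ is odd, it is cyclic in a suitable order.
Its rate tends to $1/2$.

On the memoryless channel with $p<1/2$, the receiver sees a fraction $(1-p)^2>1/4$ of $\ul{v}$ and decodes it.
It then sees a fraction $1-p^2>3/4$ of $\ul{u}$.
So the code achieves capacity.

Now send $u_j$ and $u_j+v_j$ consecutively, over the two-state Markov channel with $p=0.4$ and $\Pr(Z_0=Z_1=0)=0.3$.
Even if $\ul{v}$ is revealed, the receiver sees on average only $0.7n$ symbols of $\ul{u}$.
The equivocation is thus at least $0.05n-o(n)$.

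\subsection{Periodic Channels}

In the same two theorems, ergodicity of the channel is not enough.
Interleave two copies of a cyclic Reed-Solomon code of length $n$ with rate tending to $1/2$.
The result is cyclic and achieves capacity on memoryless channels.
Let the channel pick one parity class of positions uniformly at random and erase each position in that class with probability $0.8$.
This is a stationary ergodic hidden Markov channel of period $2$ with $p=0.4$.
The equivocation is at least $0.3n-o(n)$.

\subsection{Open Problems}

The examples above rely on a distinguished pairing or splitting of the positions.
We do not know whether doubly transitive codes achieve capacity on factor-of-iid channels in \emph{every} order.

The proof of Theorem~\ref{theorem:local} is by compactness.
It gives no speed of convergence, and the channel must stay fixed as $N$ grows.
In particular, it does not extend the block-MAP results of~\cite{Kudekar-it17}, which rest on a quantitative bound for $P_b$.
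Channels with errors are also outside its scope, because the receiver's knowledge is then not a subspace.

\section{Conclusion}

On a factor-of-iid erasure channel, the equivocation per symbol of a long cyclic code depends asymptotically only on the erasure rate.
Consequently, doubly transitive cyclic and extended cyclic codes with a limiting rate in $(0,1)$ achieve capacity under bit-MAP decoding on all of these channels, in their natural order.
Double transitivity settles the memoryless case, and the cyclic shift, a symmetry that the channel shares with the code, carries the result to channels with memory.

\appendices

\section{Proof of Proposition~\ref{proposition:equivalence}}
\label{appendix:equivalence}

S1 implies S2 by~\eqref{equation:basic}.
Assume S2, and fix a factor-of-iid channel with $0<p<p^*$.
Choose $\delta>0$ with $p+\delta<p^*$, and let $\epsilon>0$.
In this proof, information is measured in nats, and $S=\cl(A)$.

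Let $\bar h$ be the entropy rate of $Z$.
There is a constant $c$ such that, for all $j\ge1$,
\begin{align*}
\bar hj\le H(Z_1,\dots,Z_j)\le(\bar h+\epsilon)j+c .
\end{align*}
Let $G_i=\max(\zeta_{i+1},\dots,\zeta_{i+w})$, where the $\zeta_j$ are iid bits, independent of $Z$, with $\Pr(G_i=1)=\delta$.
Take $w$ so large that $c\Pr(G_0\ne G_1)\le\epsilon$.
Let $G$ be the set of positions $0\le i<N$ with $G_i=1$.
Splitting $G$ and its complement $G^c$ into runs gives
\begin{align*}
I(Z_G;Z_{G^c}|G)\le2\epsilon N+c .
\end{align*}

The pattern $A\setminus G$ is a factor of iid with erasure rate less than $p^*$.
By S2, $\E\kappa(A\setminus G)=o(N)$.
There is a set $T\subseteq A$ with $|T|\le\kappa(A\setminus G)$ and $S=\cl((A\setminus G)\cup T)$.
A random set of expected size $o(N)$ has entropy $o(N)$.
Hence $H(S|Z_{G^c},G)=o(N)$, and
\begin{align}
\label{equation:information}
I(Z_G;S|G)\le2\epsilon N+o(N).
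\end{align}

Let $\iota_k=I(Z_0;(Z_j)_{j\le-k})$.
A finite-valued factor of iid has a trivial one-sided tail $\sigma$-field~\cite{Rokhlin-dan61}, so $\iota_k\to0$.
Fix a value of $G$, which is independent of $(Z,S)$.
Let $G'$ be its intersection with one residue class modulo $k$.
The chain rule, applied in increasing order of position, gives
\begin{align*}
I(Z_G;S)\ge I(Z_{G'};S)\ge\sum_{i\in G'}\bigl(I(Z_i;S)-\iota_k\bigr).
\end{align*}
Since $i\notin S$ forces $Z_i=0$, we have $I(Z_i;S)\ge\Pr(i\notin S)\log(1/p)$.
Sum over the $k$ residue classes, average over $G$, and use~\eqref{equation:information}.
The result is
\begin{align*}
\limsup_{n\to\infty}P_b^{(n)}\log\frac1p\le\iota_k+\frac{2k\epsilon}{\delta}.
\end{align*}
Letting $\epsilon\to0$ and then $k\to\infty$ proves S1.

\section{Proofs from Section~\ref{section:local}}

\subsection{Proof of Lemma~\ref{lemma:junta}}
\label{appendix:junta}

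We use Friedgut's theorem~\cite{Friedgut-comb98} for finite product spaces~\cite[Section~10.3]{ODonnell-2014}.
It gives an $M_0=M_0(\lambda,L,\epsilon)\geq1$ such that every boolean function of total influence at most $L$ agrees, except with probability $\epsilon/8$, with a function of at most $M_0$ variables.
Let $J$ be the set of variables whose influence on $W$ is at least $\epsilon/(4M_0)$.
Then $|J|\le4M_0L/\epsilon$.

Let $u$ be any boolean function on the range of $W$.
The influences of $u(W)$ are at most those of $W$.
So $u(W)$ has an approximation as above, on some set $J_u$ of at most $M_0$ variables.
Resample a set of variables disjoint from $J$ in two stages.
Those in $J_u$ change $u(W)$ with probability at most $M_0\cdot\epsilon/(4M_0)$.
The rest do not change the approximation, so they change $u(W)$ with probability at most $2\cdot\epsilon/8$.
The total is at most $\epsilon/2$.
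A uniformly random $u$ separates two distinct values of $W$ with probability $1/2$.
Averaging over $u$ completes the proof.

\subsection{Proof of Lemma~\ref{lemma:ideal}}
\label{appendix:ideal}

Let $R=\F[\Gamma_0]$ and $\Lambda=\F[\ell\Z^m]$.
The ring $\Lambda$ is a Laurent polynomial ring, hence a Noetherian domain.
Let $\mathbb{K}$ be its field of fractions.
The ring $R$ is a free $\Lambda$-module of rank $|\Phi_1|$.
Below, a \emph{module} is a $\Lambda$-submodule of $R$.
Its rank $\rk M$ is the dimension of its $\mathbb{K}$-span in $R\otimes_\Lambda\mathbb{K}$.

Every module $M$ is generated by a finite-dimensional subspace $U$.
Define
\begin{align*}
\bar{\mc{H}}(M)\triangleq\lim_{k\to\infty}k^{-m}\mc{H}(U^{[k]}).
\end{align*}
The function $\mc{H}$ is monotone and subadditive, so $\mc{H}(U^{[k]})\le\lceil k/j\rceil^m\mc{H}(U^{[j]})$.
Hence the limit exists and is at most $\mc{H}(U)$.
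Any finite-dimensional subspace $U'$ of $M$ lies in a translate of some $U^{[j]}$, and then $U'^{[k]}$ lies in a translate of $U^{[k+j]}$.
So the limit does not depend on $U$, and it is monotone in $M$.

The same construction with $\dim$ in place of $\mc{H}$ gives $\rk M$.
This is clear when $M$ is free.
In general, there are a free module $M_0$ and a nonzero $a\in\Lambda$ with $aM\subseteq M_0\subseteq M$, and multiplication by $a$ preserves dimensions.
By~\eqref{equation:lipschitz}, applied to nested generating subspaces, $M\subseteq M'$ implies
\begin{align*}
0\le\bar{\mc{H}}(M')-\bar{\mc{H}}(M)\le\rk M'-\rk M .
\end{align*}
Thus $\bar{\mc{H}}(M)$ depends only on the $\mathbb{K}$-span of $M$.
The function $\bar{\mc{H}}$ is also submodular.
To see this, choose generating subspaces for $M$ and $M'$ that both contain one for $M\cap M'$.

The rank is modular, so the function
\begin{align*}
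\sigma(M)\triangleq\bar{\mc{H}}(M)-\beta\rk M
\end{align*}
is submodular and invariant under $\Gamma_0$.
Let $\sigma^*$ be its infimum.
Let $\rho$ be the largest rank such that the infimum over modules of rank $\rho$ equals $\sigma^*$.
There is then a $c>0$ such that $\sigma\ge\sigma^*+c$ on all modules of larger rank.
Call a module \emph{good} if it has rank $\rho$ and $\sigma<\sigma^*+c/2$.
For good modules $M$ and $M'$,
\begin{align*}
\sigma(M+M')\le\sigma(M)+\sigma(M')-\sigma^*<\sigma^*+c ,
\end{align*}
so $M+M'$ has rank $\rho$.
Hence all good modules have the same $\mathbb{K}$-span $E$.
They therefore share one value of $\sigma$, which must be $\sigma^*$.

Translates of good modules are good, so $E$ is an ideal of $R\otimes_\Lambda\mathbb{K}$.
The ring $\F[\Z^m]\otimes_\Lambda\mathbb{K}$ is a domain of finite dimension over $\mathbb{K}$, so it is the rational function field $\F(z_1,\dots,z_m)$.
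Since $\Theta$ is cyclic,
\begin{align*}
R\otimes_\Lambda\mathbb{K}=\F(z_1,\dots,z_m)[y]/(y^{|\Theta|}-1).
\end{align*}
Thus $E$ is generated by a monic divisor of $y^{|\Theta|}-1$.
The coefficients of this divisor are rational functions that are algebraic over $\F$, so they lie in $\F$.
Let $I$ be the ideal of $\F[\Theta]$ that it generates.
The module $M_I$ generated by $I(\Phi_1)$ has $\mathbb{K}$-span $E$, and so $\sigma(M_I)=\sigma^*$.

Comparing $M_I$ with the zero module gives $\bar{\mc{H}}(M_I)\le\beta|\Phi_1|$.
Comparing it with $M_I+\Lambda D$ gives
\begin{align*}
\beta\bigl(\rk(M_I+\Lambda D)-\rk M_I\bigr)&\le\bar{\mc{H}}(M_I+\Lambda D)-\bar{\mc{H}}(M_I)\\
&\le\mc{H}(D)\le\beta^2|\Phi_1| .
\end{align*}
Finally, $I(\Phi_1)^{[k]}=I(\Phi_k)$ and $|\Phi_k|=k^m|\Phi_1|$.
These two bounds therefore say that $\mc{H}(I(\Phi_k))/|\Phi_k|$ and $d(D^{[k]}|I(\Phi_k))/|\Phi_k|$ converge to limits that are at most $\beta$.
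The lemma follows.

\end{document}
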